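# Patterns and Frequency of Indefiniteness of the Symmetric Rank One Update on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Khalfan, Byrd, and Schnabel recorded each run of the SR1 method as a binary word, with a 1 for a positive definite Hessian approximation and a 0 otherwise. They found at least 70% ones in every run. We ask which words are possible, and how many zeros a large problem should produce. We answer both questions for strictly convex quadratics, assuming exact arithmetic, an initial matrix $\beta I$, and updates that are all defined and never skipped.

If the Hessian has its eigenvalues in $[a,b]$ and $a<\beta<b$, the possible words are exactly those that begin with 1 and have at most $L$ zeros in a row. The integer $L$ is independent of the dimension, and its largest value over $\beta$ is $\lceil \pi/(4\arcsin\sqrt{a/b})-1/2\rceil$.

For large problems whose limiting spectral density is positive almost everywhere on $[a,b]$, and for all but countably many $\beta$, the zeros have an explicit limiting frequency. It is below $1/2$ and does not depend on the density. For Wishart Hessians with an independent initial gradient and $\beta=1$, the limiting proportion of ones is at least $2/3+\sqrt3/(4\pi)\approx 80.4\%$.

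## 1. Introduction

We study the symmetric rank one (SR1) method for minimizing a function $f$ of $n$ variables. With $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, its Hessian approximations are generated by

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)(y_k-B_ks_k)^T}{s_k^T(y_k-B_ks_k)}.\tag{1.1}$$

This formula can destroy positive definiteness even when $f$ is a strictly convex quadratic. A line search method must then modify the matrix before using it.

Khalfan, Byrd, and Schnabel [1990] proved $(n+1)$-step superlinear convergence of a line search SR1 method under assumptions that include eventual positive definiteness. To support that assumption they listed, in their Table A8, the *definiteness word* of each of 28 runs. This is the sequence $w_0w_1w_2\dots$ in which $w_k=1$ if $B_k$ is positive definite and $w_k=0$ otherwise. Every run had at least 70% ones, the most common range was 80% to 90%, and the zeros mostly came singly or in short blocks.

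The closest theoretical result is due to Byrd, Khalfan, and Schnabel [1996]. For a convergent trust region method with bounded matrices and safeguarded denominators, they showed that the proportion of positive semidefinite $B_k$ tends to one. Like the matrix convergence theorem of Conn, Gould, and Toint [1991], this concerns the limit $k\to\infty$ with $n$ fixed. It gives no information about the first $n$ iterations, which on a large problem may be the whole computation. On a quadratic they are the only ones of interest, by the termination theorem of Fiacco and McCormick [1968].

Other work concerns a single update, or prevents indefiniteness altogether. Forsgren and Odland [2018] determine when one rank one update preserves definiteness on a quadratic with exact line searches. Osborne and Sun [1999] preserve it by rescaling. It is classical that SR1 stays positive definite on a quadratic if $B_0$ is positive definite and lies above or below the Hessian. The explicit rates of Ye, Lin, Zhang, and Chang [2021] are obtained by keeping $B_k$ above the Hessian. We know of no result that bounds the length of a block of zeros, or gives the frequency of zeros, when $B_0$ lies inside the spectrum. The usual choice $B_0=I$ often does.

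This paper supplies such results for quadratics. In Section 2 we show that the word does not depend on the steplengths or on the shifts used to modify $B_k$. In Section 3 we determine all possible words. There is exactly one constraint, a bound on the number of consecutive zeros, and it can be as large as about $(\pi/4)\sqrt\kappa$ for condition number $\kappa$. In Section 4 we compute the frequency of zeros for two classes of large problems, and find it far below the worst case. Section 5 discusses the limits of the analysis and some open questions.

## 2. The Algorithm and Its Matrices

We consider the following framework.

**Algorithm 2.1** Shifted SR1 method

- **Step 0** Choose $x_0$ with $g_0\ne0$ and a scalar $\beta>0$. Set $B_0=\beta I$ and $k=0$.
- **Step 1** Choose $t_k\ne0$, and $\mu_k$ such that $B_k+\mu_kI$ is nonsingular.
- **Step 2** Set $s_k=-t_k(B_k+\mu_kI)^{-1}g_k$ and $x_{k+1}=x_k+s_k$.
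- **Step 3** Compute $B_{k+1}$ from (1.1), increase $k$, and return to Step 1.

The accepted steps of both the line search and the trust region algorithm of Khalfan, Byrd, and Schnabel [1990] have this form. We call a run with $N$ updates *regular* if all $N$ denominators in (1.1) are nonzero. No update is skipped, and arithmetic is exact.

**Assumption 2.1** The objective is $f(x)=\frac12x^TAx-c^Tx$, where $A$ is symmetric with eigenvalues in $[a,b]$ and $0<a<b$. We write $\kappa=b/a$.

Let $\mathcal K_k=\operatorname{span}\{g_0,Ag_0,\dots,A^{k-1}g_0\}$, and let $\nu$ be the largest dimension of these spaces. The orthonormal Lanczos vectors $u_1=g_0/\|g_0\|,u_2,\dots,u_\nu$ satisfy

$$Au_j=\eta_{j-1}u_{j-1}+\alpha_ju_j+\eta_ju_{j+1},$$

with $\eta_0=\eta_\nu=0$ and $\eta_j>0$ otherwise. Let $T_k$ be the tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_k$ and off-diagonal $\eta_1,\dots,\eta_{k-1}$. Let $\iota$ denote the last coordinate vector. The pivots of $T_k-zI$ are

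$$d_1(z)=\alpha_1-z,\qquad d_{k+1}(z)=\alpha_{k+1}-z-\eta_k^2/d_k(z).\tag{2.1}$$

When they are nonzero, $\iota^T(T_k-zI)^{-1}\iota=1/d_k(z)$.

The first lemma puts the classical hereditary property of SR1 in Lanczos coordinates. The matrix that appears is the Gauss–Radau matrix of Golub [1973] with prescribed node $\beta$.

**Lemma 2.1** Suppose Assumption 2.1 holds.

(a) In a regular run with $N$ updates, $N\le\nu$ and $d_1(\beta),\dots,d_N(\beta)$ are nonzero. For $k\le\min\{N,\nu-1\}$, the matrix $B_k$ equals $\beta I$ on $\mathcal K_{k+1}^\perp$. On $\mathcal K_{k+1}$ it is represented in the Lanczos basis by

$$R_0=(\beta),\qquad R_k=\begin{bmatrix}T_k&\eta_k\iota\\ \eta_k\iota^T&\beta+\eta_k^2/d_k(\beta)\end{bmatrix}\quad(k\ge1).$$

If $N=\nu$, then $B_\nu$ is positive definite.

(b) Conversely, let $N\le\nu$ and let $d_1(\beta),\dots,d_N(\beta)$ be nonzero. Then a run with $N$ updates is regular provided each $\mu_k$ avoids a set of at most $k$ nonzero values, determined by the earlier iterations.

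**Proof.** Suppose that $B_k$ has the stated form and $x_k-x_0\in\mathcal K_k$, as is true for $k=0$. Then $g_k$ and $s_k$ lie in $\mathcal K_{k+1}$. The matrix $A-B_k$ vanishes on $\mathcal K_k$, and by (2.1)

$$(A-B_k)u_{k+1}=d_{k+1}(\beta)u_{k+1}+\eta_{k+1}u_{k+2}=:v.$$

With $\sigma_k=u_{k+1}^Ts_k$ we obtain

$$y_k-B_ks_k=\sigma_kv,\qquad s_k^T(y_k-B_ks_k)=\sigma_k^2d_{k+1}(\beta).$$

The update is therefore defined exactly when $\sigma_k$ and $d_{k+1}(\beta)$ are nonzero. In that case $B_{k+1}=B_k+vv^T/d_{k+1}(\beta)$, which has the stated form if $k+1<\nu$. If $k+1=\nu$, it equals $A$ on $\mathcal K_\nu$ and $\beta I$ on $\mathcal K_\nu^\perp$. It is then positive definite, and the next denominator vanishes. This proves (a).

For (b), write $g_k=\pi_k(A)g_0$, where $\pi_k$ is a polynomial of degree at most $k$ with $\pi_k(0)=1$. Since $B_k=A$ on $\mathcal K_k$, we also have $g_k=\pi_k(B_k)g_0$. Dividing $\pi_k(z)$ by $z+\mu_k$ gives

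$$(B_k+\mu_kI)^{-1}g_k\in\pi_k(-\mu_k)(B_k+\mu_kI)^{-1}g_0+\mathcal K_k.$$

The $(k+1,1)$ entry of $(R_k+\mu_kI)^{-1}$ is $(-1)^k\eta_1\cdots\eta_k/\det(R_k+\mu_kI)$, which is nonzero. Hence $\sigma_k\ne0$ exactly when $\pi_k(-\mu_k)\ne0$. □

Thus the data $(A,g_0,\beta)$ determine the word, and every regular run produces an initial segment of it. To compute it, define

$$q_k=d_k(0)>0,\qquad e_k=\frac{\eta_k^2}{q_k},\qquad \delta_0=\beta,\qquad \delta_k=\beta+\eta_k^2\left(\frac1{d_k(\beta)}-\frac1{q_k}\right).\tag{2.2}$$

The number $\delta_k$ is the last pivot of $R_k$, and the other pivots $q_1,\dots,q_k$ are positive. So $B_k$ has at most one nonpositive eigenvalue, and

$$w_k=1\iff\delta_k>0.$$

From (2.1) and (2.2),

$$d_{k+1}(\beta)=q_{k+1}-\delta_k,\qquad \delta_k=\beta+\frac{e_k\delta_{k-1}}{q_k-\delta_{k-1}}.\tag{2.3}$$

Up to sign, this is the differential stationary qd recurrence; see Dhillon and Parlett [2004].

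We also need a second description of the word. Let $i_k$ and $h_k$ be the numbers of negative eigenvalues of the quadratic forms $u^T(A-\beta I)u$ and $u^TA(A-\beta I)u$, restricted to $\mathcal K_k$. They count the Ritz values and the harmonic Ritz values below $\beta$. The interlacing of these two sets of values is known from Paige, Parlett, and van der Vorst [1995]. The next lemma shows that $B_k$ fails to be positive definite exactly when $\beta$ separates a Ritz value from its harmonic partner.

**Lemma 2.2** Suppose Assumption 2.1 holds, $1\le k<\nu$, and $d_1(\beta),\dots,d_k(\beta)$ are nonzero. Then $i_k-h_k=1-w_k$. Moreover, if $w_k=0$ then $i_{k+1}=i_k$.

**Proof.** The matrix $C_k=T_k(T_k-\beta I)$ is nonsingular and has $i_k$ negative eigenvalues. The second form has matrix $W_k=C_k+\eta_k^2\iota\iota^T$. Since $\beta C_k^{-1}=(T_k-\beta I)^{-1}-T_k^{-1}$,

$$\frac{\det W_k}{\det C_k}=1+\eta_k^2\,\iota^TC_k^{-1}\iota=\frac{\delta_k}{\beta}.\tag{2.4}$$

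A positive semidefinite change of rank one keeps positive eigenvalues positive, and makes at most one negative eigenvalue nonnegative. By (2.4), one does become nonnegative exactly when $\delta_k\le0$. This proves the first statement.

By Sylvester's law of inertia, $i_k$ is the number of negative pivots among $d_1(\beta),\dots,d_k(\beta)$. If $\delta_k\le0$, then $d_{k+1}(\beta)>0$ by (2.3), so $i_{k+1}=i_k$. □

## 3. The Possible Definiteness Words

By Lemma 2.2, a block of zeros lasts only while $h_k$ lags behind a constant $i_k$. Our idea is to bound this lag with a polynomial $p$ for which $p(A)$ carries negative directions of the first form to negative directions of the second. The least possible degree of $p$ is given by a weighted Chebyshev problem. When the degree is too low, the alternation points of the same problem provide a quadratic on which the lag occurs.

Throughout this section $0<a<\beta<b$. Define

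$$M_m=\max\left\{\sqrt a\,|p(a)|:\ \deg p\le m,\ \ \sqrt\lambda\,|p(\lambda)|\le1\text{ on }[\beta,b]\right\},$$

$$L=L(a,\beta,b)=\min\{m:M_m\ge1\}.\tag{3.1}$$

Let $\tau>0$ satisfy $\cosh\tau=(b+\beta-2a)/(b-\beta)$. A polynomial of degree at most $m$ that is bounded by 1 on $[\beta,b]$ has modulus at most $\cosh m\tau$ at $a$, with equality for the Chebyshev polynomial. Therefore

$$\sqrt{a/b}\,\cosh m\tau\le M_m\le\sqrt{a/\beta}\,\cosh m\tau.\tag{3.2}$$

In particular $L$ is finite and $L\ge1$.

We use the Chebyshev alternation theorem with the weight $\sqrt\lambda$ (Cheney [1966], Chapter 3). It gives a polynomial $p_*$ of degree $m$ and points $\beta\le\lambda_0<\dots<\lambda_m\le b$ such that

$$\sqrt\lambda\,|p_*(\lambda)|\le1\ \text{ on }[\beta,b],\qquad \sqrt{\lambda_j}\,p_*(\lambda_j)=(-1)^j.\tag{3.3}$$

Let $\ell_0,\dots,\ell_m$ be the Lagrange basis polynomials for these points. Since $\ell_j(a)$ has sign $(-1)^j$, interpolation shows that any $p_*$ satisfying (3.3) is extremal, and that

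$$M_m=\sqrt a\,p_*(a)=\sum_{j=0}^m|\ell_j(a)|\sqrt{a/\lambda_j}.\tag{3.4}$$

**Lemma 3.1** Under Assumption 2.1, the word of a regular run has at most $L$ consecutive zeros.

**Proof.** Take $m=L$ in (3.3). All $m$ zeros of $p_*$ are real and exceed $\lambda_0$, so $\log(\sqrt\lambda\,p_*(\lambda))$ is concave on $(0,\lambda_0]$. This function vanishes at $\lambda_0$, and is nonnegative at $a$ because $M_L\ge1$. Hence $\lambda p_*(\lambda)^2\ge1$ on $[a,\beta]$. Together with (3.3), this gives

$$\lambda(\lambda-\beta)p_*(\lambda)^2\le\lambda-\beta\qquad(a\le\lambda\le b).\tag{3.5}$$

Suppose that $w_k=\dots=w_{k+L}=0$. By Lemma 2.1, $1\le k$ and $k+L<\nu$. Choose a subspace $V\subset\mathcal K_k$ of dimension $i_k$ on which $A-\beta I$ is negative definite. For nonzero $u\in V$, (3.5) yields

$$(p_*(A)u)^TA(A-\beta I)\,p_*(A)u\le u^T(A-\beta I)u<0.$$

Thus $p_*(A)$ is injective on $V$, and the second form is negative definite on $p_*(A)V\subset\mathcal K_{k+L}$. It follows that $h_{k+L}\ge i_k$. But Lemma 2.2 gives $h_{k+L}=i_{k+L}-1=i_k-1$, a contradiction. □

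The next lemma constructs a block of maximal length.

**Lemma 3.2** There is a symmetric tridiagonal matrix $J$ of order $L+1$, with positive off-diagonal entries and eigenvalues in $[a,b]$, for which $d_1(\beta),\dots,d_{L+1}(\beta)$ are nonzero and $\delta_1,\dots,\delta_L$ are negative.

**Proof.** Take $m=L-1$ in (3.3), and put

$$\omega_j=|\ell_j(a)|\sqrt{a/\lambda_j}>0,\qquad S=\sum_{j=0}^m\omega_j.$$

By (3.4), $S=M_{L-1}<1$. If $\lambda_0=\beta$, increase $\lambda_0$ slightly and recompute the $\ell_j$ and $\omega_j$. In this way we obtain $\lambda_0>\beta$ while keeping $S<1$.

Let $\hat A=\operatorname{diag}(a,\lambda_0,\dots,\lambda_m)$, and let $\hat g$ have squared components

$$\frac1{\beta-a},\quad\frac{\omega_0}{\lambda_0-\beta},\quad\dots,\quad\frac{\omega_m}{\lambda_m-\beta}.$$

For these data $\nu=L+1$. Let $J=T_{L+1}$ be their Lanczos matrix.

Since $\hat g^T(\hat A-\beta I)\hat g=S-1<0$, every $T_k$ has an eigenvalue below $\beta$. By Cauchy interlacing its other eigenvalues are at least $\lambda_0>\beta$. Hence $d_k(\beta)\ne0$ and $\det C_k<0$ for $1\le k\le L+1$.

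Now let $p\ne0$ have degree at most $m$. Interpolation and the Cauchy–Schwarz inequality give

$$a\,p(a)^2\le\Big(\sum_j\omega_j\sqrt{\lambda_j}\,|p(\lambda_j)|\Big)^2\le S\sum_j\omega_j\lambda_jp(\lambda_j)^2.$$

Consequently

$$(p(\hat A)\hat g)^T\hat A(\hat A-\beta I)\,p(\hat A)\hat g=\sum_j\omega_j\lambda_jp(\lambda_j)^2-a\,p(a)^2>0.$$

So $W_k$ is positive definite for $k\le L$, and (2.4) gives $\delta_k<0$ for $1\le k\le L$. □

To obtain an arbitrary word, we join such blocks by weak couplings.

**Theorem 3.1** Let $0<a<\beta<b$, and let $L$ be given by (3.1). A binary word $w_0w_1\dots w_N$ is the definiteness word of a regular run of Algorithm 2.1 on some quadratic satisfying Assumption 2.1 if and only if $w_0=1$ and the word has at most $L$ consecutive zeros. Every such word occurs in dimension $N+1$, for arbitrary steplengths and for any shifts that avoid the finitely many nonzero values in Lemma 2.1(b).

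**Proof.** Necessity follows from $B_0=\beta I$ and Lemma 3.1.

Conversely, split the word into pieces, each consisting of a 1 followed by $l$ zeros, where $0\le l\le L$. Assign to such a piece the leading principal submatrix of $J$ of order $l+1$. Let $J_0$ be the direct sum of these submatrices, taken in order. It is tridiagonal of order $N+1$, and its eigenvalues lie in $[a,b]$.

Apply (2.1) and (2.2) to $J_0$. At the end of each block $\eta_k=0$, so the recurrences restart with $\delta_k=\beta$. By Lemma 3.2, all the pivots are nonzero, and $\delta_0,\dots,\delta_N$ are nonzero with the signs prescribed by the word.

Let $Z$ be the symmetric matrix with ones in the sub- and superdiagonal positions that join consecutive blocks, and zeros elsewhere. Set

$$A=(1-\epsilon)J_0+\epsilon\beta I+\epsilon^2Z.$$

Since $\|Z\|\le2$, the eigenvalues of $A$ lie in

$$[\,a+\epsilon(\beta-a)-2\epsilon^2,\ \ b-\epsilon(b-\beta)+2\epsilon^2\,],$$

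which is contained in $[a,b]$ for small $\epsilon>0$. Take $x_0=0$ and choose $c$ so that $g_0$ is the first coordinate vector. The off-diagonal entries of $A$ next to the diagonal are positive, so $A$ is its own Lanczos matrix. By continuity, for small $\epsilon$ the pivots remain nonzero and the $\delta_k$ keep their signs. Lemma 2.1 completes the proof. □

The worst case over $\beta$ has a closed form.

**Corollary 3.1** For $0<a<b$ and $\kappa=b/a$,

$$\max_{a<\beta<b}L(a,\beta,b)=L_*(\kappa):=\left\lceil\frac{\pi}{4\arcsin\kappa^{-1/2}}-\frac12\right\rceil.$$

Hence, in a regular run with $N$ updates under Assumption 2.1 and with $a<\beta<b$, at least $(N+1)/(L_*(\kappa)+1)$ of the matrices $B_0,\dots,B_N$ are positive definite. This bound is attained for suitable $\beta$ and $f$ whenever it is an integer.

**Proof.** For $m\ge0$ put $\xi=b\sin^2(\pi/(4m+2))$. Then $L_*(\kappa)$ is the least $m$ for which $\xi\le a$. Define a polynomial $p_0$ of degree $m$ by

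$$\sqrt\lambda\,p_0(\lambda)=\sin\big((2m+1)\arcsin\sqrt{\lambda/b}\,\big),\qquad0\le\lambda\le b.$$

The right side increases from 0 to 1 on $[0,\xi]$. It is bounded by 1 in modulus, and takes the values $\pm1$ alternately at $m+1$ points of $[\xi,b]$.

Suppose first that $\xi>a$, and choose $\beta\in(a,\xi)$. Then $p_0$ satisfies (3.3), so $M_m=\sqrt a\,p_0(a)<1$. Since $M_m$ is nondecreasing in $m$, we get $L>m$.

Suppose next that $\xi\le a$, so that $m\ge1$, and let $\beta\in(a,b)$ be arbitrary. Put

$$p(\lambda)=\sqrt{\xi/\beta}\;p_0(\lambda-\beta+\xi).$$

For $\lambda\in[\beta,b]$, the point $\lambda'=\lambda-\beta+\xi$ lies in $[\xi,b]$ and $\lambda/\lambda'\le\beta/\xi$. Hence $\lambda p(\lambda)^2\le\lambda'p_0(\lambda')^2\le1$.

The zeros $z_1,\dots,z_m$ of $p_0$ exceed $\xi$. Since $\xi$ is a critical point of $\sqrt\lambda\,p_0(\lambda)$, they satisfy $\sum_j(z_j-\xi)^{-1}=1/(2\xi)$. Using $\xi p_0(\xi)^2=1$, we find

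$$a\,p(a)^2=\frac a\beta\prod_{j=1}^m\Big(1+\frac{\beta-a}{z_j-\xi}\Big)^2\ge\frac a\beta\Big(1+\frac{\beta-a}{\xi}\Big)\ge1.$$

Thus $M_m\ge1$ and $L\le m$. This proves the formula.

The remaining statements follow from Theorem 3.1, by splitting the word into pieces as in its proof. □

Note that $L_*(\kappa)=(\pi/4)\sqrt\kappa+O(1)$, and that two consecutive zeros are possible exactly when $\kappa>4$. Table 1 lists the first thresholds. By (3.2), $L$ has order $\kappa^{1/4}\log\kappa$ when $\beta=\sqrt{ab}$, and order $\log\kappa$ when $\beta=(a+b)/2$.

**Table 1:** Largest Condition Number that Guarantees at Most $m$ Consecutive Zeros

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\csc^2(\pi/(4m+2))$ | 4 | 10.47 | 20.20 | 33.16 | 49.37 |

## 4. Frequency of Indefiniteness on Large Problems

Theorem 3.1 allows the word $1010\dots$ for every $\kappa>1$, and allows words consisting almost entirely of zeros when $\kappa$ is large. So no worst-case argument can give the observed 70%. In this section we consider problems whose coefficients $q_k$ and $e_k$ vary slowly. For these, (2.3) is close to a rotation of a circle, and the zeros record the visits to one arc. The method is the familiar one of Prüfer angles. Averaging over slowly varying coefficients is used for zeros of orthogonal polynomials by Kuijlaars and Van Assche [1999].

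For $q\ge e>0$ and $\beta>0$, define

$$\chi=\frac{q+\beta-e}{2\sqrt{q\beta}}>0,\qquad\Omega(q,e,\beta)=\frac1\pi\arccos\min\{1,\chi\}.\tag{4.1}$$

When $\chi<1$ there is a triangle with sides $\sqrt q,\sqrt e,\sqrt\beta$. Its angle opposite $\sqrt e$ is $\psi=\pi\Omega$. Its angle $\theta$ opposite $\sqrt\beta$ satisfies

$$\cos\theta=\frac{q+e-\beta}{2\sqrt{qe}}.\tag{4.2}$$

We call $(q,e,\beta)$ *resonant* if $\chi<1$ and $\theta/\pi$ is rational.

**Lemma 4.1** Let $q\ge e>0$ and $\beta>0$, with $(q,e,\beta)$ not resonant. Consider finite sequences $\{\delta_k\}$ satisfying the second recurrence in (2.3), with arbitrary first terms. Suppose that their lengths tend to infinity and that $\max_k(|q_k-q|+|e_k-e|)\to0$. Then the proportion of nonpositive terms tends to $\Omega(q,e,\beta)$.

**Proof.** Regard

$$\Phi(\delta)=\beta+\frac{e\delta}{q-\delta}$$

as a Möbius transformation of the circle $\mathbb R\cup\{\infty\}$. Its determinant is $qe>0$, and the maps in (2.3) converge to it uniformly on the circle. Hence, for any continuous function $F$ on the circle, the averages of $F(\delta_k)$ and $F(\Phi(\delta_k))$ differ by $o(1)$. Every weak limit $P$ of the empirical distributions of the $\delta_k$ is therefore $\Phi$-invariant.

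Let $\mathcal I$ be the closed arc $[-\infty,0]$. It suffices to show that $P(\mathcal I)=\Omega$ and that $P$ gives no mass to the endpoints of $\mathcal I$. The fixed points of $\Phi$ are the roots of

$$\delta^2-(q+\beta-e)\delta+\beta q=0.$$

If $\chi\ge1$, both roots are real and positive, and every orbit of $\Phi$ converges to one of them. Invariance and bounded convergence then give $P(\mathcal I)=0$.

If $\chi<1$, the roots are $\zeta=\sqrt{q\beta}\exp(\mathrm i\psi)$ and $\bar\zeta$, and $q-\zeta=\sqrt{qe}\exp(-\mathrm i\theta)$. The map $\delta\mapsto(\delta-\zeta)/(\delta-\bar\zeta)$ takes $\mathbb R\cup\{\infty\}$ to the unit circle. It conjugates $\Phi$ to multiplication by

$$\Phi'(\zeta)=\frac{qe}{(q-\zeta)^2}=\exp(2\mathrm i\theta).$$

It takes $\mathcal I$ to the arc from $1$ to $\exp(2\mathrm i\psi)$, of length $2\psi$. The only invariant probability measure of an irrational rotation is normalized arc length. So $P$ has no atoms, and $P(\mathcal I)=\psi/\pi$. □

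Our first application is to problems whose spectrum fills an interval. The *spectral measure* of $(A,g_0)$ gives each eigenvalue of $A$ the squared length of the projection of $u_1$ on its eigenspace. The numbers $\alpha_k$ and $\eta_k$ are the recurrence coefficients of its orthonormal polynomials.

We use the theorem of Rakhmanov [1983]; see also Máté, Nevai, and Totik [1985]. It states that if a probability measure on $[a,b]$ has an absolutely continuous part with positive density almost everywhere, then its recurrence coefficients satisfy

$$\alpha_k\to(a+b)/2,\qquad\eta_k\to(b-a)/4.\tag{4.3}$$

**Theorem 4.1** Consider a sequence of problems satisfying Assumption 2.1 with the same $a$ and $b$. Suppose that their spectral measures converge weakly to a measure $\rho$ whose absolutely continuous part has positive density almost everywhere on $[a,b]$. Then the following holds for all but countably many $\beta\in(a,b)$. Each letter $w_k$ is eventually defined and constant along the sequence, and the limiting infinite word satisfies

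$$\lim_{N\to\infty}\frac{\#\{k<N:w_k=0\}}N=\frac1\pi\arccos\frac{\beta+\sqrt{ab}}{(\sqrt a+\sqrt b)\sqrt\beta}\ \le\ \frac1\pi\arcsin\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\ <\ \frac12.\tag{4.4}$$

**Proof.** The moments of the spectral measures converge, and $\rho$ has infinite support. Hence $\nu\to\infty$, and each $\alpha_k$ and $\eta_k$ converges to the corresponding coefficient of $\rho$. From now on all quantities refer to $\rho$.

Each $d_k(\beta)$ and each $\delta_k=q_{k+1}-d_{k+1}(\beta)$ is a nonconstant rational function of $\beta$. We exclude the countably many $\beta$ at which one of them vanishes. By continuity each letter then stabilizes, with its value given by the sign of $\delta_k$.

We next find the limit of $1/q_k=\iota^TT_k^{-1}\iota$. By (4.3), for each fixed $j$ the number $\iota^TT_k^j\iota$ tends to the $j$th moment of the semicircle law on $[a,b]$. Indeed, that law is the measure whose recurrence coefficients are constant and equal to the limits in (4.3). The eigenvalues of $T_k$ lie in $[a,b]$, where $1/\lambda$ is a uniform limit of polynomials. So $1/q_k$ tends to the mean of $1/\lambda$ under the semicircle law, which is $4/(\sqrt a+\sqrt b)^2$. Therefore

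$$q_k\to q=\frac{(\sqrt b+\sqrt a)^2}4,\qquad e_k\to e=\frac{(\sqrt b-\sqrt a)^2}4.$$

Here $q-e=\sqrt{ab}$, so $\chi$ is the argument of the arccosine in (4.4), and $\chi<1$. By (4.2), $\cos\theta=(a+b-2\beta)/(b-a)$. Thus only countably many $\beta$ are resonant, and we exclude these too. Lemma 4.1, applied to the indices $\sqrt N\le k<N$, gives the limit in (4.4).

Finally, $\chi$ is smallest at $\beta=\sqrt{ab}$, where $\sqrt{1-\chi^2}=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. This gives the upper bound. □

In Theorem 4.1 the dimension tends to infinity before the number of iterations does. Our second application covers all $n$ matrices of a complete run, and so corresponds to a whole row of Table A8.

**Theorem 4.2** Let $f$ be a quadratic with Hessian $A=X^TX/m$, where $X$ is an $m\times n$ matrix of independent standard normal entries and $m\ge n$. Let $g_0\ne0$ be independent of $X$, and fix $\beta>0$. Almost surely $\nu=n$ and $d_1(\beta),\dots,d_n(\beta)$ are nonzero, so that regular runs with $n$ updates exist. As $n\to\infty$ with $n/m\to\gamma\in(0,1]$, the proportion of zeros in $w_0\dots w_{n-1}$ converges in probability to

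$$\frac{\psi_0-\sin\psi_0\cos\psi_0}{\pi\gamma},\qquad\psi_0=\arccos\min\Big\{1,\frac{\beta+1-\gamma}{2\sqrt\beta}\Big\}.\tag{4.5}$$

**Proof.** By orthogonal invariance we may take $u_1$ to be the first coordinate vector. We use the bidiagonal model of Silverstein [1985] and Dumitriu and Edelman [2002], which Paquette and Trogdon [2023] apply to conjugate gradients. Householder reduction of $X$, with right transformations that fix $u_1$, gives $T_n=Y^TY/m$. Here $Y$ is upper bidiagonal with independent positive entries. The squares $Y_{kk}^2$ and $Y_{k,k+1}^2$ are chi-square variables with $m-k+1$ and $n-k$ degrees of freedom, respectively.

It follows that $\nu=n$, $q_k=Y_{kk}^2/m$, and $e_k=Y_{k,k+1}^2/m$. Since $q_k$ has a density and is independent of $\delta_{k-1}$, (2.3) shows that $d_k(\beta)\ne0$ almost surely.

The fourth central moments of $q_k$ and $e_k$ are $O(m^{-2})$, uniformly in $k$. Put

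$$q(t)=1-\gamma t,\qquad e(t)=\gamma(1-t).$$

Markov's inequality and a union bound give

$$\max_{k<n}\big(|q_k-q(k/n)|+|e_k-e(k/n)|\big)\to0\tag{4.6}$$

in probability. By the subsequence criterion for convergence in probability, it suffices to derive the limit (4.5) deterministically from (4.6).

For $t\in[0,1)$, let $\phi_n(t)$ be the proportion of zeros among the $\lfloor\sqrt n\rfloor$ letters that start at index $\lfloor tn\rfloor$. Letters beyond $w_{n-1}$ are counted as ones. The proportion of zeros in the whole word is then $\int_0^1\phi_n(t)\,dt+O(n^{-1/2})$.

By Lemma 4.1, $\phi_n(t)\to\Omega(q(t),e(t),\beta)$ at every nonresonant $t$. For fixed $\theta\in(0,\pi)$, squaring (4.2) gives a quadratic equation in $t$ with leading coefficient $4\gamma^2\sin^2\theta\ne0$. So only countably many $t$ are resonant. By bounded convergence, the proportion of zeros tends to

$$\int_0^1\Omega(q(t),e(t),\beta)\,dt.$$

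To evaluate this, note that $q(t)-e(t)=1-\gamma$. Hence $\chi=\sqrt{D/q(t)}$, where $D=(\beta+1-\gamma)^2/(4\beta)\ge1-\gamma$. The integral vanishes if $D\ge1$. Otherwise it equals

$$\frac1{\pi\gamma}\int_D^1\arccos\sqrt{D/q}\;dq=\frac1{\pi\gamma}\Big[q\arccos\sqrt{D/q}-\sqrt{D(q-D)}\Big]_{q=D}^{q=1},$$

which is (4.5). □

**Corollary 4.1** Under the assumptions of Theorem 4.2 with $B_0=I$, the limiting proportion of positive definite matrices is at least $\frac23+\frac{\sqrt3}{4\pi}$, with equality for $\gamma=1$.

**Proof.** For $\beta=1$ we have $\gamma=2(1-\cos\psi_0)$ and $0<\psi_0\le\pi/3$. Then (4.5) equals

$$\frac1\pi\cdot\frac{\int_0^{\psi_0}\sin^2x\,dx}{\int_0^{\psi_0}\sin x\,dx}.$$

This is increasing in $\psi_0$, because $\sin x$ is increasing on $[0,\pi/3]$. At $\psi_0=\pi/3$ its value is $\frac13-\frac{\sqrt3}{4\pi}$. □

Table 2 evaluates (4.5). Its entries lie in the range that Khalfan, Byrd, and Schnabel [1990] observed. Their test problems were small and not quadratic, so this is a comparison and not a derivation of their figures.

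**Table 2:** Limiting Percentage of Positive Definite Matrices, Wishart Hessian, $B_0=I$

| $\gamma$ | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| % | 93.3 | 89.6 | 85.6 | 82.7 | 80.4 |

## 5. Conclusions and Future Research

We have described the definiteness words of regular SR1 runs on strictly convex quadratics with $B_0=\beta I$. They do not depend on the steplengths or shifts. For $\beta$ inside the spectral interval, the only restriction on them, apart from the initial 1, is a sharp bound on the number of consecutive zeros. This bound does not depend on the dimension. In the two classes of large problems in Section 4, the zeros have explicit frequencies. Thus a positive proportion of indefinite matrices arises even with a constant Hessian and exact arithmetic.

A change of variables extends the results to any positive definite $B_0$, if the shifts are multiples of $B_0$ and $A$ is measured relative to $B_0$.

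The results also describe the start of a run near a nondegenerate minimizer $x_*$ of a $C^2$ function. Take $x_0=x_*+\epsilon z$ and rescale the variables by $\epsilon$. The rescaled gradient converges, uniformly on bounded sets, to that of the quadratic with Hessian $\nabla^2f(x_*)$. Suppose the first $N$ steplengths and shifts converge to those of a regular run on this quadratic. Then $B_0,\dots,B_N$ converge as well, and every letter whose limiting matrix is nonsingular is reproduced for small $\epsilon$.

We have not treated complete runs on nonquadratic functions, or runs with skipped updates. In both cases the tridiagonal form in Lemma 2.1 can be lost. Also, the examples in Theorem 3.1 have nonzero denominators, but we do not claim that they pass a skipping test with a tolerance fixed in advance. It would be interesting to know whether a dimension-free bound on consecutive zeros survives such a test. Another question is what replaces (4.4) when the limiting spectrum consists of several intervals.

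## References

R. H. Byrd, H. F. Khalfan, and R. B. Schnabel, (1996), *Analysis of a symmetric rank-one trust region method,* SIAM J. Optim., 6, pp. 1025–1039.

E. W. Cheney, (1966), *Introduction to Approximation Theory,* McGraw-Hill, New York.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint, (1991), *Convergence of quasi-Newton matrices generated by the symmetric rank one update,* Math. Programming, 50, pp. 177–195.

I. S. Dhillon and B. N. Parlett, (2004), *Orthogonal eigenvectors and relative gaps,* SIAM J. Matrix Anal. Appl., 25, pp. 858–899.

I. Dumitriu and A. Edelman, (2002), *Matrix models for beta ensembles,* J. Math. Phys., 43, pp. 5830–5847.

A. V. Fiacco and G. P. McCormick, (1968), *Nonlinear Programming,* John Wiley & Sons, New York.

A. Forsgren and T. Odland, (2018), *On exact linesearch quasi-Newton methods for minimizing a quadratic function,* Comput. Optim. Appl., 69, pp. 225–241.

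G. H. Golub, (1973), *Some modified matrix eigenvalue problems,* SIAM Review, 15, pp. 318–334.

H. Khalfan, R. H. Byrd, and R. B. Schnabel, (1990), *A theoretical and experimental study of the symmetric rank one update,* Technical Report CU-CS-489-90, University of Colorado at Boulder.

A. B. J. Kuijlaars and W. Van Assche, (1999), *The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients,* J. Approx. Theory, 99, pp. 167–197.

A. Máté, P. Nevai, and V. Totik, (1985), *Asymptotics for the ratio of leading coefficients of orthonormal polynomials on the unit circle,* Constr. Approx., 1, pp. 63–69.

M. R. Osborne and L. Sun, (1999), *A new approach to symmetric rank-one updating,* IMA J. Numer. Anal., 19, pp. 497–507.

C. C. Paige, B. N. Parlett, and H. A. van der Vorst, (1995), *Approximate solutions and eigenvalue bounds from Krylov subspaces,* Numer. Linear Algebra Appl., 2, pp. 115–133.

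E. Paquette and T. Trogdon, (2023), *Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices,* Comm. Pure Appl. Math., 76, pp. 1085–1136.

E. A. Rakhmanov, (1983), *On the asymptotics of the ratio of orthogonal polynomials II,* Math. USSR Sbornik, 46, pp. 105–117.

J. W. Silverstein, (1985), *The smallest eigenvalue of a large dimensional Wishart matrix,* Ann. Probab., 13, pp. 1364–1368.

H. Ye, D. Lin, Z. Zhang, and X. Chang, (2021), *Explicit superlinear convergence rates of the SR1 algorithm,* arXiv:2105.07162.
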